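# THE NUMBER OF SUBPROBLEM CALLS NEEDED TO SOLVE A MARKOV PROGRAM EXACTLY

Claude

*Autonomous unpublished manuscript*

## PREFACE

Decomposition replaces a large linear program by a small master problem and repeated solutions of a subproblem. This paper asks how many repetitions an exact answer requires.

The setting is the control of a Markov chain. The results should also interest readers concerned with parametric search and with strongly polynomial algorithms.

## SUMMARY

The transition probabilities of an $n$-state Markov chain are to be chosen, row by row, from implicitly given finite sets so as to minimize the average cost. Costs are arbitrary real numbers. The pricing subproblem is solved by a routine making at most $T$ linear tests on the prices, and the master procedure may watch and steer these tests.

If some optimal chain has all mean passage times at most a known number $H$, a randomized procedure finds an exact solution with an expected number of calls of the routine at most $2^{\sqrt{2T}}$ times a polynomial in $n$, $T$ and $\log H$. For $n\ge\sqrt{2T}$ the exponent, including its constant, is best possible: $\Omega(2^{\sqrt{2T}}/\sqrt T)$ calls may be needed even when every transition probability exceeds $1/(2n)$. With no assumption on the chain, $2^{O(T^{2/3}\log^{1/3}(nT))}$ calls suffice if computation between calls is not counted.

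## CONTENTS

1. Introduction
2. The Problem
3. Formulation as a Search Problem
4. Computational Algorithm—The Master Problem
5. The Subproblem and Proof of the Lower Bound
6. Arbitrary Chains

References

## 1. INTRODUCTION

In many Markov decision problems the alternatives at a state are too numerous to list, although the best one at given prices is easily found. Dantzig and Wolfe [7] showed that this suffices for a finite, exact solution of the average-cost problem. They treated alternatives given by a list or by linear inequalities, and observed that intermediate descriptions could be handled in the same way. They did not estimate the number of steps.

An inventory with imperfectly known demand illustrates the intermediate case. Let the states be the stock levels, and suppose that the distribution of the next level is restricted only by a submodular upper bound on the probabilities of events. To find the worst long-run cost, one must choose at each level among as many as $n!$ extreme distributions. Yet once a price is attached to each level, the choice is made by sorting the prices. In other problems the sort is replaced by a shortest path or matching computation. All these routines act on the prices only by forming linear combinations and testing signs. If such a routine makes $T$ tests, how many times must it be run?

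Known answers are of three kinds. The ellipsoid method gives bounds that depend on the number of digits in the data [10], even after the refinement of Frank and Tardos [9]. Dadush, Végh and Zambelli [6] use a condition number instead, and note that strongly polynomial bounds are impossible when only the routine's answers are visible. Second, strongly polynomial bounds hold at a fixed discount factor for listed alternatives [19] and for several special polyhedra [2, 20]. Third, the parametric search of Megiddo [15] looks at the tests themselves and applies to every routine. In the multidimensional form of Cohen and Megiddo [5] and Norton, Plotkin and Tardos [17], it uses $T^{O(n)}$ runs. When $n$ is comparable to $T$, this is no real improvement on trying all $2^T$ sequences of outcomes. The subexponential simplex methods [11, 14] do not fill the gap, since they work with subsets of the constraints, which a pricing routine does not provide.

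In the sequel three results are proved.

(a) If some optimal chain has mean passage times at most a known $H$, then $2^{\sqrt{2T}}$ runs suffice in expectation, apart from a factor polynomial in $n$, $T$ and $\log H$ (Theorem 1). This covers every discounted problem.

(b) For $n\ge\sqrt{2T}$ and $H=2n$, no procedure improves on $2^{\sqrt{2T}}$ by more than a factor $O(\sqrt T)$ (Theorem 2). The examples have costs given by an evaluation oracle, and a strongly polynomial subproblem.

(c) For arbitrary real data and arbitrary chain structure, $2^{O(T^{2/3}\log^{1/3}(nT))}$ runs suffice (Theorem 3). This result bounds only the number of runs.

As far as we know, (a) and (c) are the first bounds that hold for every routine, are independent of the costs, and are subexponential in $T$ when $n$ is comparable to $T$.

Several devices are borrowed. Solving a random sample and then its few survivors goes back to Floyd and Rivest [8] and Clarkson [4]; the reweighting in Sec. 6 is also Clarkson's. Chan [3] searches a tree of subproblems in random order with the aid of a cheap decision test, and Aldous and Vazirani [1] explore a tree with a population of bounded size. The exponent in (a) comes from applying the sampling device to a whole population of subtrees at once. The routine in (b) is organized like a skip list [18].

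## 2. THE PROBLEM

Let $n\ge2$. For each state $i$ there are given a finite nonempty set $S_i$ of distributions on the states and a real function $c_i$ on $S_i$. The *Markov programming problem* is to choose $P_i\in S_i$, and a distribution $x$ with $\sum x_iP_i=x$, so as to minimize

$$\sum_i x_i\,c_i(P_i). \tag{2.1}$$

Denote the minimum by $g^*$. A *column* is a triple $(i,P,c_i(P))$ with $P\in S_i$. Its *reduced cost* at the prices $h\in\mathbb R^n$ is $c_i(P)+P\cdot h-h_i$. Put

$$R_i(h)=\min_{P\in S_i}\,[\,c_i(P)+P\cdot h-h_i\,],\qquad \varphi(h)=\min_iR_i(h). \tag{2.2}$$

Adding a constant to all prices changes nothing, so we take $h_n=0$. The problem is equivalent to a linear program with one variable per column [7], and the dual of that program states that

$$g^*=\max_h\varphi(h). \tag{2.3}$$

A *pricing routine with $T$ tests* $(T\ge1)$ is a binary tree of height at most $T$. Each interior node carries an affine function $\ell$, and its branches correspond to $\ell(h)\ge0$ and $\ell(h)<0$. The *cell* $C(v)$ of a node $v$ is the set of prices that reach it. Each leaf $v$ carries one column for each state $i$, which attains $R_i(h)$ for all $h\in C(v)$. By continuity it does so also on the closure $\bar C(v)$.

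Any algorithm for (2.2) that treats the prices linearly defines such a tree. Operations on the data alone are unrestricted and are not counted in $T$. By appending the test $0\ge0$, all leaves may be placed at any common depth of at least $T$.

A *call* is a passage from the root to a leaf. The master procedure sees each function $\ell$ as it is reached, chooses the branch, and finally sees the columns. This is the access used in parametric search. Pricing a given $h$ is a special case, and yields all the $R_i(h)$ and a supergradient of $\varphi$. One call also suffices to read the inequalities defining any one cell.

Sections 3 and 4 use the following hypothesis.

**(H)** *A number $H$ is known such that some optimal choice $P_1,\dots,P_n$ defines an irreducible chain in which the mean passage time from any state to any other is at most $H$.*

If every choice is irreducible and all positive probabilities are at least $p$, one may take $H=np^{-n}$. A problem with discount factor $\alpha<1$ is brought to the present form by replacing each $P$ with $\alpha P+(1-\alpha)u$, where $u$ is the uniform distribution. The original routine is then run on $\alpha h$, and $H=n/(1-\alpha)$.

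## 3. FORMULATION AS A SEARCH PROBLEM

Assume (H), and let $h^*$ maximize $\varphi$. This section shows that the nodes can be ranked by the distance of their cells from $h^*$, and that any leaf locates $h^*$ to within a fraction of its own distance.

Write $|h|=\max_ih_i-\min_ih_i$, and define

$$\delta(h)=g^*-\varphi(h),\qquad \rho(h)=H\,[\max_iR_i(h)-\min_iR_i(h)].$$

One call determines $\rho(h)$.

**Lemma 1.** *For all $h$,*

$$\delta(h)\le|h-h^*|\le\rho(h)\le2H^2\delta(h). \tag{3.1}$$

*Proof.* Take the $P_i$ of (H). Their equilibrium $x$ is positive, and the $x$-average of their reduced costs at $h^*$ is $g^*$. Each of these reduced costs is at least $\varphi(h^*)=g^*$. Hence all equal $g^*$, and $R_i(h^*)=g^*$ for every $i$.

Put $\xi=h-h^*$. Since $P\cdot\xi-\xi_i$ lies between $-|\xi|$ and $|\xi|$ for every distribution $P$, each $R_i(h)$ is within $|\xi|$ of $g^*$. Thus $\delta(h)\le|\xi|$ and $\rho(h)\le2H|\xi|$.

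Next, $\varphi(h)\le g^*+P_i\cdot\xi-\xi_i$, that is, $\xi_i\le\delta(h)+P_i\cdot\xi$. Iterating this along the chain until it first reaches $j$ gives $\xi_i-\xi_j\le H\delta(h)$. So $|\xi|\le H\delta(h)$.

Finally, $R_i(h)\ge g^*$ at a state where $\xi_i$ is least, whence $H\delta(h)\le\rho(h)$. These inequalities give (3.1). ∎

If $\rho(h)=0$, the columns returned at $h$ all have reduced cost $g^*$, and so solve the problem. The procedure stops as soon as such an $h$ is met.

We use the ellipsoid method in the following form [16]. For a concave function on a cube in $\mathbb R^{n-1}$, $O(n^2\log(n/\eta))$ evaluations of the function and a supergradient yield a point whose value falls short of the maximum by at most $\eta$ times the variation of the function on the cube.

**Lemma 2.** *Each of the following takes at most $Z=O(n^2\log(nH))$ calls.*

(i) *Given $y$, to find $y'$ with $\rho(y')\le\rho(y)/(16H^2)$.*

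(ii) *Given a leaf $v$ with nonempty cell, to find $y'$ with $\rho(y')\le D(v)/8$, where*

$$D(v)=\inf\{|h-h^*|:h\in C(v)\}. \tag{3.2}$$

*Proof.* (i) The cube with center $y$ and half-side $\rho(y)$ contains $h^*$, and $\delta\le3\rho(y)$ on it by (3.1). Take $\eta=1/(96H^4)$. Then $\rho(y')\le2H^2\cdot3\eta\rho(y)$, as required.

(ii) On $\bar C(v)$ the function $\varphi$ is the least of $n$ known affine functions. A linear program gives its maximizer $y$ there. By (3.1), $\delta(y)\le D(v)$, so $\rho(y)\le2H^2D(v)$. Now apply (i). ∎

Define $D(v)$ by (3.2) for all nodes, with the value $\infty$ for an empty cell. Then $D$ at a node is the lesser of its values at the two children, and $D=0$ at the root.

The procedure keeps an *incumbent* $y$, the point with the least value $\rho=\rho(y)$ found so far. Call a node *live* if its cell contains a point $h$ with $|h-y|\le3\rho$. This is decided by one call and one linear program. A live node has a live parent, unless it is the root, and a live child, unless it is a leaf. Since $|y-h^*|\le\rho$,

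$$v\text{ live}\ \Rightarrow\ D(v)\le4\rho;\qquad v\text{ not live}\ \Rightarrow\ D(v)\ge2\rho. \tag{3.3}$$

Call $v$ *cleared* if $\rho\le D(v)/8$. A cleared node stays cleared, and it is not live as long as $\rho>0$. To clear the root is to solve the problem.

The essential fact is that *clearing one node clears every node with an equal or larger value of $D$*, wherever it lies in the tree.

## 4. COMPUTATIONAL ALGORITHM—THE MASTER PROBLEM

Let $q=\lceil\sqrt{2T}\,\rceil$, and place all leaves at depth $q(q+1)/2$. A node is of *order $k$* if it lies $k(k+1)/2$ levels above the leaves. A node of order $k\ge1$ thus has $2^k$ descendants of order $k-1$. Put

$$b_k=4q\,2^k. \tag{4.1}$$

### The Recursive Step

The step of order $k$ receives a set $U$ of at most $b_k$ nodes of order $k$, and clears all of them. The algorithm consists of the step of order $q$, applied to the root with the initial incumbent $y=0$.

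For $k=0$, apply Lemma 2(ii) to each member of $U$ whose cell is nonempty. For $k\ge1$, let $V$ be the set of descendants of order $k-1$ of the members of $U$, and perform the two phases below. The set $V$ is never listed.

### Phase One

(1) Draw $b_{k-1}$ members of $V$ independently and uniformly, by appending random branches to random members of $U$. Clear them by one step of order $k-1$.

(2) Descend from $U$ to $V$ one level at a time, retaining only live nodes. If more than $b_{k-1}$ are retained on some level, return to (1).

### Phase Two

(3) Clear the live members of $V$ just found, by one step of order $k-1$.

(4) Apply Lemma 2(i) to the incumbent.

**Theorem 1.** *Under (H), for any real costs and any pricing routine with $T$ tests, the algorithm finds an exact solution. Its expected number of calls is*

$$O\!\left(2^{\sqrt{2T}}\,\sqrt T\,\big(T+n^2\log(nH)\big)\right). \tag{4.2}$$

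*Its other work, apart from bookkeeping, consists of at most the same order of ellipsoid steps and of linear programs with $O(n)$ variables and $O(n+T)$ constraints.*

*Proof.* We first show that the step clears $U$. For $k=0$ this is Lemma 2(ii). For $k\ge1$, let $\rho_1$ be the value of $\rho$ at the end of Phase One. The members of $V$ that are then live are cleared in (3). The others have $D\ge2\rho_1$ by (3.3), and are cleared in (4), after which $\rho\le\rho_1/16$. So $V$ is cleared, and with it $U$.

Next consider the repetitions of Phase One. Write $b=b_{k-1}$. Each live node above $V$ has a live child, so (2) returns to (1) only if $V$ has more than $b$ live members. Suppose then that $|V|>b$, and let $W$ consist of $b$ members of $V$ with the smallest values of $D$. If the sample meets $W$, then (1) clears all of $V\setminus W$, and Phase One ends. As $|V|\le b_k2^k=4q\,4^k$ and $b^2=4q^2\,4^k$, the sample misses $W$ with probability

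$$(1-b/|V|)^b\le e^{-b^2/|V|}\le e^{-q}\le\frac1{q+1}.$$

Hence (1) is performed at most $1+1/q$ times in expectation.

Let $E_k$ be the supremum, over all sets $U$ and all incumbents, of the expected number of calls in a step of order $k$. Each performance of (2) takes $O(kb_k)$ calls. Each step of order $k-1$ has expected cost at most $E_{k-1}$, conditionally on everything preceding it. Therefore

$$E_0=O(qZ),\qquad E_k\le(2+1/q)E_{k-1}+O(q^2\,2^k)+Z.$$

Since $(2+1/q)^j\le2^{j+1}$ for $j\le q$, it follows that $E_q=O(2^q(q^3+qZ))$, which is (4.2). The statement on the other work follows from the description of the steps. ∎

Strongly polynomial algorithms for explicit linear programs have recently been announced; see [12] and the work of OpenAI cited there. With any such algorithm, and with square roots allowed in the ellipsoid steps, the arithmetic of the master procedure is within a polynomial factor of (4.2). Nothing else here depends on those results.

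## 5. THE SUBPROBLEM AND PROOF OF THE LOWER BOUND

In the problems constructed below, the optimal prices have a very long expansion whose digits serve as keys. Good prices carry the keys that lead to their best columns, so the subproblem is quickly solved. The master procedure lacks good prices and must learn the keys a few at a time.

### The Distributions and Their Costs

Let $1\le d\le n-1$, and put

$$B=2^d,\quad Q=B-1,\quad L=2^{d(d+1)/2},\quad \theta=\frac1{4nB},\quad \varepsilon=\frac\theta{16}.$$

Let $e_k$ denote the unit vectors and $A$ the set of the $2d$ vectors $\pm(e_k-e_n)$, $k\le d$. Put $\|h\|=\max_{a\in A}a\cdot h$, which is a seminorm.

Every state has the same set $S$ of distributions, namely

$$P=u-\eta(j,\pi)\,a,\qquad \eta(j,\pi)=\theta\Big(2(Q-j)+\frac{\pi+1}L\Big), \tag{5.1}$$

for $a\in A$ and integers $0\le j\le Q$, $0\le\pi<L$. These distributions are distinct. Their entries exceed $1/(2n)$, since $0<\eta<1/(2n)$. Thus (H) holds with $H=2n$.

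For $1\le j\le Q$, let $2^{k(j)-1}$ be the largest power of two dividing $j$, and put $j^-=j-2^{k(j)-1}$. The *chain* of $j$ consists of the positive terms of $j,\,j^-,\,j^{--},\dots$.

The costs depend on *keys*

$$\sigma_j\in\{0,\dots,2^{k(j)}-1\}\quad(1\le j\le Q),\qquad \sigma_{Q+1}\in\{-1,1\}.$$

The *password* $\pi_j$ is the integer formed by concatenating the keys $\sigma_l$ on the chain of $j$, each written with $k(l)$ binary digits. These lengths are distinct, so $\pi_j<L$. Put $\pi_0=L-1$ and $\eta_j=\eta(j,\pi_j)$, and define

$$z_j=\sum_{l=1}^j\sigma_l\,\varepsilon^l e_{k(l)},\qquad \beta_j=\Big(1+\frac{\sigma_{j+1}}B\Big)\varepsilon^j\ \ (j<Q),\qquad \beta_Q=\sigma_{Q+1}\varepsilon^Q.$$

Summing a geometric series gives

$$\|z_l-z_j\|\le B\varepsilon^{j+1}\le\varepsilon^j/64\qquad(l\ge j). \tag{5.2}$$

The $2d$ distributions $u-\eta_ja$ form *layer $j$*. Their costs are

$$c_i(P)=\beta_j+(e_i-P)\cdot z_j. \tag{5.3}$$

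These costs are less than $2$. Every distribution belonging to no layer costs $3$ in every state.

An *evaluation* at $P$ returns $c_1(P),\dots,c_n(P)$. It shows whether the password in $P$ is right. If so, it also yields $z_j$, whose $i$-th entry is $c_i(P)-c_n(P)$, and $\beta_j$, which is the $P$-average of the $c_i(P)$. Hence it yields $\sigma_{j+1}$.

Put $r_j=\|h-z_j\|$. For a fixed state $i$, the least reduced cost in layer $j$ is

$$G_j=\beta_j+(u-e_i)\cdot(h-z_j)-\eta_jr_j.$$

A distribution in no layer has reduced cost at least $3+(u-e_i)\cdot h-\eta_0\|h\|>G_0$, because $\eta_0$ is the largest value of $\eta$. So $R_i(h)=\min_jG_j$.

**Lemma 3.** *Let $j<Q$. If $r_j\le\varepsilon^j$, then $G_j>G_{j+1}$. If $r_j\ge\varepsilon^{j-1}/4$, then $G_j<G_{j+1}$.*

*Proof.* We have $G_j-G_{j+1}=\beta_j-(\eta_j-\eta_{j+1})r_j+F$, where

$$F=-\beta_{j+1}+(u-e_i)\cdot(z_{j+1}-z_j)+\eta_{j+1}(r_{j+1}-r_j).$$

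The absolute value of $F$ is at most $(2+2B)\varepsilon^{j+1}\le\varepsilon^j/2$. Also $\varepsilon^j\le\beta_j<2\varepsilon^j$ and $\theta<\eta_j-\eta_{j+1}<3\theta$. Therefore

$$\varepsilon^j/2-3\theta r_j\le G_j-G_{j+1}\le3\varepsilon^j-\theta r_j.$$

Both assertions follow, since $3\theta<1/2$ and $\theta=16\varepsilon$. ∎

At $h=z_Q$, Lemma 3 and (5.2) give $G_0>\dots>G_Q=\beta_Q$ in every state. The cost (2.1) of any choice is the average of its reduced costs under its equilibrium, which is positive. Consequently

$$g^*=\sigma_{Q+1}\varepsilon^Q, \tag{5.4}$$

and the optimal choices are exactly those made from layer $Q$.

### The Pricing Routine

Call a position $j\ge1$ *near* if $r_j<\varepsilon^j/2$. By (5.2), the near positions form an initial segment $1,\dots,J^*$, where possibly $J^*=0$. No position $l$ strictly between $j^-$ and $j$ has $k(l)=k(j)$. So if $j$ is near, then $\sigma_j$ is the integer nearest to

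$$\varepsilon^{-j}\,(e_{k(j)}-e_n)\cdot(h-z_{j^-}). \tag{5.5}$$

The routine has three parts.

(1) Set $J=0$. For $k=d,d-1,\dots,1$, put $j=J+2^{k-1}$, so that $j^-=J$. By $k$ tests, find a member $s$ of $\{0,\dots,2^k-1\}$ nearest to (5.5). Form a password for $j$ from $s$ and the keys already accepted, and check it by one evaluation. If it is right, accept $s$ and set $J=j$.

(2) By $2d-1$ tests, find $a\in A$ with $r_J=a\cdot(h-z_J)$. By at most $d$ more, find the largest $I$ in $\{1,\dots,J\}$ with $r_J<\varepsilon^I$, taking $I=0$ if there is none.

(3) Retrieve those of the layers $I,I+1,I+2$ that exist. Find the best $a$ in each, and then the best of these layers for each state.

The retrieval needs no tests on the prices. By (5.2), every $j\le J$ is near for the vector $z_J$. So (5.5), with $z_J$ in place of $h$, gives in increasing order the keys on the chain of $I$, one evaluation being made after each. Layer $I$ then gives $\sigma_{I+1}$, and the rest of the chain of $I+1$ lies in the chain of $I$. Layer $I+2$ is reached likewise.

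**Lemma 4.** *The routine is correct and makes at most $d(d+1)/2+11d$ tests.*

*Proof.* Part (1) determines the binary digits of $J$ from the highest down. As long as they agree with those of $J^*$, a digit $1$ of $J^*$ corresponds to a near position $j$, which is accepted. Hence $J\ge J^*$.

For $j<I$, (5.2) gives $r_j<\varepsilon^I+\varepsilon^j/64\le\varepsilon^j$. So $G_j>G_{j+1}$.

Now let $I+2\le j<Q$. There is an $l\ge I+1$ with $r_l\ge\varepsilon^{I+1}/2$: take $l=J$ if $I<J$, and otherwise take $l=J+1$, which is not near. By (5.2), $r_j\ge\varepsilon^{I+1}/4\ge\varepsilon^{j-1}/4$. So $G_j<G_{j+1}$. The minimum thus lies in one of the layers examined.

The states $i>d$ have identical costs and can share their tests. The number of tests is therefore at most

$$d(d+1)/2+(3d-1)+3(2d-1)+2(d+1).\qquad∎$$

The routine is a single algorithm, the same for all keys. It makes $O(d)$ evaluations and a number of arithmetic operations polynomial in $n$, the powers of $\varepsilon$ being formed by repeated squaring. Its numbers have length polynomial in $n$ and in the greatest length of a cost or price. It is thus strongly polynomial relative to the cost oracle.

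### The Number of Calls

A *query* will mean either a call or an evaluation.

**Theorem 2.** *Suppose a randomized procedure makes at most $N$ queries and, for each of the problems above, finds the sign of $g^*$ with probability at least $2/3$. Then*

$$N\ge\frac{2^d}{3(d+3)}. \tag{5.6}$$

*Consequently, for large $T$ and every $n\ge\sqrt{2T}$, any procedure that exactly solves all $n$-state problems having $H=2n$ and a routine with $T$ tests makes $\Omega(2^{\sqrt{2T}}/\sqrt T)$ calls in expectation on one of them.*

*Proof.* Choose the keys independently and uniformly, and consider the following game. The player knows $\sigma_1,\dots,\sigma_K$, where initially $K=0$. A *guess* is a question "is $\sigma_j=s$?" about a position $j\le Q$ with $j^-\le K<j$. If the answer is yes, $K$ is raised to $j$. A *turn* consists of at most $d$ guesses, after which $K$ is raised to $\min(K+3,Q+1)$.

Each query can be simulated in one turn. For an evaluation at a distribution with indices $(j,\pi)$, check the keys in $\pi$ along the chain of $j$ in increasing order, stopping at the first error. Each check concerns a known key or is a legal guess. After an error the costs are $3$. Otherwise $j\le K$, and the costs depend only on $\sigma_1,\dots,\sigma_{j+1}$.

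For a call, whatever branches are chosen, the inequality $J\le K$ persists through part (1). The tests there depend only on known keys, and each check of a password concerns a known key or is a legal guess. Parts (2) and (3) depend only on $\sigma_1,\dots,\sigma_{J+3}$.

Let $N_j$ be the number of guesses made about $\sigma_j$. We claim that

$$\Pr(\text{a guess about }\sigma_j\text{ succeeds})\le2^{1-k(j)}\,\mathrm E\,N_j. \tag{5.7}$$

Fix the random choices of the procedure and all the other keys. While $K<j$, the play depends on $\sigma_j$ only through the answers to these guesses. Let $s_1,\dots,s_m$ be the distinct values that would be tried if all the answers were negative. The probability of success is $m/2^{k(j)}$. Moreover $N_j\ge t$ if $\sigma_j=s_t$, and $N_j\ge m$ if $\sigma_j$ is none of these values. So the mean of $N_j$ is at least $m/2$, and (5.7) follows on averaging.

A successful guess about $\sigma_j$ raises $K$ by at most $2^{k(j)-1}$. Hence, at the end,

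$$\mathrm E\,K\le3N+\sum_j\mathrm E\,N_j\le(d+3)N.$$

Unless $K$ reaches $Q+1=2^d$, the play is independent of $\sigma_{Q+1}$, which is the sign sought by (5.4). The probability of a right answer is therefore at most $\frac12+\frac12(d+3)N/2^d$. This proves (5.6).

For the last assertion take $d=\lfloor\sqrt{2T}\rfloor-12$, so that Lemma 4 gives at most $T$ tests. An optimal distribution lies in layer $Q$, and one evaluation at it gives $g^*$. An exact procedure with expected number of calls at most $N_0$ finishes within $3N_0$ calls with probability at least $2/3$. So (5.6) applies to $3N_0+1$. ∎

Suppose that $n\ge\sqrt{2T}$ and $H\ge2n$, and that $n$ and $\log H$ are polynomial in $T$. Theorems 1 and 2 then fix the worst-case expected number of calls at $2^{\sqrt{2T}}$, up to a power of $T$. Taking $n=d+1$ shows also that, for costs given by an oracle, a strongly polynomial subproblem need not lead to a strongly polynomial solution of the whole problem. The probabilities (5.1) have only polynomially many digits. The costs have exponentially many, as the ellipsoid method shows they must.

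## 6. ARBITRARY CHAINS

Without (H), clearing a sample need not dispose of the other cells. It remains true that every simply described convex set avoiding a good sample meets few cells, and a small number of such sets will do.

Let $\Gamma$ be the set of columns seen so far, beginning with those of one call. Let $\varphi_\Gamma\ge\varphi$ be their least reduced cost. By (2.3), applied to $\Gamma$, this function is bounded above. Call a nonempty polyhedron $X$ of prices *settled* if

$$\max_X\varphi_\Gamma=\max_X\varphi.$$

A settled polyhedron stays settled as $\Gamma$ grows. Once the whole space is settled, a solution of the Markov program restricted to $\Gamma$ solves the given problem.

Represent $h$ by $\hat h=(h_1,\dots,h_{n-1},1)$, so that affine functions of $h$ become linear functions on $\mathbb R^n$. A *generator* is a vector of $\mathbb R^n$ with nonnegative last coordinate. The *hull* of finitely many generators is the set of $h$ for which $\hat h$ is a nonnegative combination of them. Their *open hull* is defined by requiring all coefficients to be positive; it is dense in the hull.

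A nonempty polyhedron given by $\Lambda$ inequalities is the hull of at most $2(\Lambda+n)^n$ generators that satisfy those inequalities. It suffices to take the extreme rays of the corresponding cone in each orthant.

Two standard facts will be used [13, Secs. 6.2 and 10.2–10.3].

(A) Any finite weighted set of vectors in $\mathbb R^n$ has a subset of at most $m=O(n^2\log n)$ members that meets every open linear half-space containing more than $1/(2n)$ of the weight.

(B) Any $\nu\ge1$ real polynomials of degree at most $s$ in $t\ge2$ variables exhibit at most $(50s\nu)^t$ patterns of signs.

**Lemma 5.** *There is an integer $p$, bounded by a polynomial in $n$ and $T$, with the following property. Let $\mathcal C$ be a nonempty family of at most $2^T$ closed cells, and let $k\ge1$ be an integer. Then $\mathcal C$ has a nonempty subfamily $\mathcal R$ of at most $p2^k$ cells such that any open hull of at most $m+1$ generators that misses all cells of $\mathcal R$ meets at most $2^{-k}|\mathcal C|$ cells of $\mathcal C$.*

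*Proof.* Put $s=m+1$. By repetition we may suppose that there are exactly $s$ generators. Their open hull meets a given cell if and only if a certain homogeneous system of at most $T+1$ weak or strict linear inequalities in $s$ positive unknowns is solvable. The coefficients are linear in the $ns$ coordinates of the generators. By the transposition theorem and Cramer's rule, solvability depends only on the signs of the minors of the system. These are at most $2^{T+s+1}$ polynomials of degree at most $s$.

By (B), the cells met by an open hull therefore form one of fewer than $e^p$ subfamilies of $\mathcal C$, for a suitable polynomially bounded $p$. A random sample of $p2^k$ cells misses a given subfamily of more than $2^{-k}|\mathcal C|$ cells with probability at most $e^{-p}$. So some sample meets all such subfamilies. ∎

### The Procedure

Fix positive integers $w$ and $k$, and place all leaves at depth $T$. There are two operations, each of which uses the other.

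*To settle a polyhedron $X\subset\bar C(v)$ at the node $v$,* read the tree for $w$ levels below $v$, using at most $2^w$ calls. If this reaches the leaves, $X$ is settled. Otherwise apply the next operation to $X$ and the nonempty closed cells on the last level read.

*To settle $X$ from a family $\mathcal C$ of closed cells covering it,* proceed as follows.

(1) Discard the cells that miss $X$. Choose $\mathcal R$ by Lemma 5, taking $\mathcal R=\mathcal C$ if $|\mathcal C|\le p2^k$. For each $\bar C(v)$ in $\mathcal R$, settle $X\cap\bar C(v)$ at $v$. Let $\gamma$ be the greatest of the maxima so found.

(2) If $\varphi_\Gamma\le\gamma$ on $X$, stop. Otherwise choose $y\in X$ with $\varphi_\Gamma(y)>\gamma$. Take generators for
$$Y=\{h\in X:\varphi_\Gamma(h)\ge\gamma\},$$
and give each the weight $1$. The point $y$ and these generators now remain fixed.

(3) Choose a subset of the generators by (A), adjoin $\hat y$, and let $X'$ be the hull. Let $\mathcal C'$ consist of the cells of $\mathcal C$ that meet the open hull. Settle $X'$ from $\mathcal C'$, and replace $\gamma$ by $\max(\gamma,\max_{X'}\varphi)$.

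(4) If $\varphi_\Gamma\le\gamma$ on $X$, stop. Otherwise choose an affine function that is positive on the open convex set $\{\varphi_\Gamma>\gamma\}$ and nonpositive on $X'$. Double the weight of each generator at which it is positive, and return to (3).

The function in (4) exists because $X'$ is settled, and hence disjoint from that open set. At a stop $X$ is settled, because $\gamma$ is always a value of $\varphi$ on $X$.

**Lemma 6.** *In (3), the family $\mathcal C'$ covers $X'$, and $|\mathcal C'|\le2^{-k}|\mathcal C|$. Each use of the second operation performs (3) at most $M$ times, where $M\ge2$ is bounded by a polynomial in $n$ and $T$.*

*Proof.* The open hull lies in $X$, so $\mathcal C'$ covers it. Since the cells are closed, $\mathcal C'$ covers $X'$.

Consider $\Gamma$ and $\gamma$ as they were in (2). For each column of $\Gamma$, the reduced cost minus $\gamma$ is nonnegative at the generators of $Y$ and positive at $\hat y$. So $\varphi_\Gamma>\gamma$ on the open hull. But $\varphi_\Gamma\le\gamma$ on the part of $X$ in any cell of $\mathcal R$. The open hull thus misses those cells, and Lemma 5 applies.

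Every $X$ that occurs is the intersection of one closed cell with either the whole space or a hull of at most $m+1$ generators. Also $|\Gamma|\le n2^T$. So $Y$ is given by $O(2^m+n2^T)$ inequalities, and the logarithm of its number $N$ of generators is polynomially bounded.

Suppose that the weights have been doubled $t$ times. Choose $h\in X$ with $\varphi_\Gamma(h)>\gamma$ at the last of these times. Since $\varphi_\Gamma$ only falls and $\gamma$ only rises, $h$ lies in $Y$, and all $t$ separating functions are positive at $h$. By Carathéodory's theorem, $\hat h$ is a nonnegative combination of at most $n$ generators. One of these was doubled each time, so some weight is at least $2^{t/n}$.

On the other hand, each separating function is nonpositive on $X'$, and hence at the generators chosen in (3). By (A), each doubling multiplies the total weight by at most $1+1/(2n)$. Thus $2^{t/n}\le Ne^{t/(2n)}$, and $t\le6n\ln N$. ∎

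**Theorem 3.** *Every Markov programming problem with real data and a pricing routine with $T$ tests can be solved exactly by a deterministic procedure making*

$$2^{O(T^{2/3}\log^{1/3}(nT))} \tag{6.1}$$

*calls. The computation between calls is finite, but is not included in this bound.*

*Proof.* Settle the whole space at the root. The choices required by (A) and Lemma 5 can be made by finite search and the decision procedure for the real field.

Put $\lambda=\log_2(2nT)$. If $T<\lambda$, reading all $2^T$ leaves already meets the bound. Otherwise take

$$w=\lceil T^{2/3}\lambda^{1/3}\rceil\ge\lambda,\qquad k=\lceil\sqrt{w\lambda}\,\rceil.$$

By Lemma 6, the second operation, started with at most $2^w$ cells, invokes itself to depth at most $w/k$, with at most $M$ branches each time. So one use of the first operation gives rise to at most

$$p\,2^k\cdot2M^{w/k}=2^{O(\sqrt{w\lambda})}$$

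uses of it at nodes $w$ levels lower. The logarithm of the total number of calls is therefore at most $w+1+O\big((T/w)\sqrt{w\lambda}\big)$, which is $O(T^{2/3}\lambda^{1/3})$. ∎

For arbitrary chains with $n$ polynomial in $T$ and $n\ge\sqrt{2T}$, the power of $T$ in the exponent thus lies between $1/2$ and $2/3$. We have not determined whether the factor $\log H$ can be removed from Theorem 1.
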